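# A Fletcher–Reeves Projection Method for Monotone Nonlinear Equations When Almost Half of the Function Values Are Corrupted

Claude

*Autonomous unpublished manuscript*

**Abstract:** Abubakar et al. proved that a modified Fletcher–Reeves projection method drives the residual of a solvable, Lipschitz, monotone equation with convex constraints to zero along a subsequence, provided that all function values are exact. We allow an unknown set of the values to be replaced by arbitrary vectors, and we add voting and a backtracking search to the method. For a solvable, continuous, monotone equation, the reported points converge to a solution whenever the number of exact evaluations minus the number of corrupted ones tends to infinity. If the mapping is also locally Lipschitz and the corrupted evaluations have upper density below $1/2$, the residual after $N$ evaluations is $o(N^{-1/2})$, and $o(N^{-1})$ without constraints. Neither the Lipschitz constant nor the density has to be known. Given a Lipschitz constant $L$, a bound $R$ on the distance to a solution and a bound $C$ on the number of corruptions, residual $\varepsilon\le LR$ is reached with $2C+O(\ell+\sqrt{C\ell})$ evaluations in every dimension, where $\ell$ has order $(LR/\varepsilon)^2$. No deterministic method can improve the threshold $1/2$ or the coefficient $2$. A randomized variant stores only polylogarithmically many vectors.

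**Keywords:** nonlinear equations; conjugate gradient method; projection method; convex constraints; corrupted evaluations

**MSC:** 65K05; 65H10; 90C56; 47H05

## 1. Introduction

We study the problem

$$F(x)=0,\qquad x\in E, \tag{1}$$

where $E\subseteq\mathbb R^n$ is nonempty, closed and convex, and $F:\mathbb R^n\to\mathbb R^n$ is a continuous mapping that is monotone:

$$\langle F(x)-F(y),x-y\rangle\ge0,\qquad x,y\in\mathbb R^n.$$

Large problems of this kind are often solved by combining a conjugate gradient direction with the hyperplane projection of Solodov and Svaiter [1]. Papp and Rapajić [2] did this with directions of Fletcher–Reeves type. Abubakar et al. [3] added a safeguard to one of these directions and obtained the method MFRM for (1). Their main theorem states that $\liminf_k\|F(x_k)\|=0$ if (1) is solvable and $F$ is monotone and Lipschitz continuous.

Stronger guarantees are now available for related methods. Ibrahim et al. [4] proved convergence for pseudomonotone mappings without Lipschitz continuity, and Hamiss et al. [5] gave a recent spectral method that also dispenses with it. For Lipschitz mappings, the usual projection estimate with steps of order $1/L$ gives a best residual of order $N^{-1/2}$ after $N$ evaluations. Shen and Kılınç-Karzan [6] obtained a parameter-free last-iterate rate $o(k^{-1/2})$ for locally Lipschitz monotone variational inequalities. For unconstrained equations, Yoon and Ryu [7] and Lee and Kim [8] reached the optimal dimension-free order $N^{-1}$, and Boţ et al. [9] proved $o(N^{-1})$. These results use exact values of $F$.

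Results for inexact values usually restrict the errors or keep some evaluations reliable. Iusem et al. [10], Chen and Luo [11], and Yoon and Loizou [12] assume unbiased noise with finite variance. The trust-region method of Bandeira et al. [13] tolerates models that are often poor, but tests them against exact objective values. The fault-tolerant linear solvers of Bridges et al. [14] need a reliable outer iteration. Van Erven et al. [15] allow $C$ arbitrary outliers in online convex optimization, but their average regret bound contains a term of order $C/N$. It does not vanish when the outliers have positive density.

In this paper any evaluation may be wrong, by any amount, and the method is not told which ones are. For solvable monotone problems we prove the following.

- The reported points converge to a solution as soon as the lead of exact over corrupted evaluations tends to infinity. If $F$ is locally Lipschitz and the corruptions have upper density below $1/2$, the residual is $o(N^{-1/2})$, and $o(N^{-1})$ when $E=\mathbb R^n$ (Theorem 1).
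- When the problem constants and a bound on the number of corruptions are known, a dimension-free evaluation bound holds in which each corruption asymptotically costs two evaluations (Theorem 2).
- For deterministic methods, no bounded lead suffices, and the cost of two evaluations cannot be lowered (Theorem 3).
- A randomized variant has the guarantees of Theorem 1 almost surely and stores $O(\log^5N)$ vectors (Theorem 4).

Thus the orders known for exact data survive every density of corruption below $1/2$. To our knowledge, this has not been shown before for any positive density of arbitrary corruptions. The results concern an extension of MFRM, since MFRM itself can be disrupted by corruptions of density zero (Remark 1).

Several ingredients are borrowed. The error model, and the threshold $1/2$ in one-dimensional discrete search, come from searching with lies [16,17]. Undoing doubtful steps is an idea from computation with noise [18], and cancelling contradictory pairs is the majority algorithm of Boyer and Moore [19]. Our inner step is an anchored extragradient step of the type in [7,8], and our acceptance test is the relative error criterion of [20]. The new point is that this step preserves this test unless two particular replies contradict each other. Nearly all lost work can then be charged to corruptions at the rate of two to one.

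Section 2 describes the method, and Section 3 proves convergence. Section 4 treats evaluation counts, sharpness and storage.

## 2. Algorithm

This section fixes the notation and the assumptions and then presents the method. The norm is Euclidean, and $\mathbb B(a,r)$ is the closed ball with centre $a$ and radius $r$.

**Definition 1.** *The projection $P_E(x)$ is the point of $E$ nearest to $x$.*

**Lemma 1** ([21], Chapters 3 and 4)**.** *The mappings $P_E$ and $I-P_E$ are monotone and nonexpansive. Moreover, $\langle x-P_E(x),P_E(x)-z\rangle\ge0$ for all $x\in\mathbb R^n$ and $z\in E$.*

**Definition 2.** *An evaluation at $u$ returns a vector in $\mathbb R^n$, called the reply. It is exact if the reply equals $F(u)$, and corrupted otherwise. The number of corrupted evaluations among the first $N$ is $C(N)$.*

The times and values of the corruptions may depend on $F$, on the method and on the whole history. Projections and arithmetic are exact. The mapping $F$ is always continuous, and each statement says which of the following assumptions it uses.

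- $(C_1)$ The set $E'$ of solutions of (1) is nonempty.
- $(C_2)$ $F$ is monotone.
- $(C_3)$ $F$ is Lipschitz continuous on every bounded set.
- $(C_4)$ $N-2C(N)\to\infty$.
- $(C_5)$ $\limsup_{N\to\infty}C(N)/N<1/2$.

Clearly $(C_5)$ implies $(C_4)$. In the setting of [3], $F$ is globally Lipschitz and $C(N)=0$, so all five hold.

We first recall the formulas of MFRM. Let $F_k$ and $H_k$ be the values obtained for $F(x_k)$ and $F(z_k)$, where $z_k=x_k+\alpha_kd_k$, and let $w_k=z_k-x_k$. The direction is $d_0=-F_0$ and

$$d_k=-F_k+\frac{\|F_k\|^2w_{k-1}-\langle F_k,w_{k-1}\rangle F_k}{\max\{\mu\|w_{k-1}\|\|F_k\|,\ \|F_{k-1}\|^2\}},\qquad k\ge1. \tag{2}$$

We read the fraction as zero when its denominator vanishes. If the test

$$H_k\ne0\quad\text{and}\quad-\langle H_k,d_k\rangle\ge\sigma\alpha_k\|H_k\|\|d_k\|^2 \tag{3}$$

holds, the next iterate is

$$x_{k+1}=P_E(x_k-\zeta_kH_k),\qquad \zeta_k=\frac{\langle H_k,x_k-z_k\rangle}{\|H_k\|^2}. \tag{4}$$

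For the new part of the method, fix $\lambda>0$ and put

$$T(u)=F(u)+\lambda(u-P_E(u)).$$

By Lemma 1, $T$ is $(L+\lambda)$-Lipschitz wherever $F$ is $L$-Lipschitz. Under $(C_2)$, $T$ is monotone, and every $x^*\in E'$ satisfies

$$T(x^*)=0,\qquad \langle T(u),u-x^*\rangle\ge\lambda\|u-P_E(u)\|^2\quad\text{for all }u. \tag{5}$$

A *reading* at $u$ is the reply to one evaluation at $u$ plus $\lambda(u-P_E(u))$. It equals $T(u)$ precisely when the evaluation is exact.

> **VOTE$(u,m)$.** Set $c=0$ and take readings $r$ at $u$, one at a time. If $c=0$, set $b=r$ and $c=1$. Otherwise, increase $c$ by one if $r=b$, and decrease it by one if $r\ne b$. Return $b$ when $c=m$.
>
> **CONFIRM$(u)$.** Return VOTE$(u,N+1)$, where $N$ is the total number of evaluations made before this call.

The search has a centre $a\in E$, a radius $D>0$, a Lipschitz estimate $\Lambda>0$, and integers $\ell\ge1$, $m\ge2$ and $B\ge1$. Put $\tau=1/(6\Lambda)$ and

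$$Q_a(t,u,g)=\|tg+u-a\|^2-\tfrac12\|u-a\|^2 .$$

A *node* $(i,u,g)$ consists of a level $i$, a point $u$ and a claimed value $g$ of $T(u)$. The *root* is $(0,a,0)$. A node of level $i\le\ell$ is *admissible* if

$$Q_a(i\tau,u,g)\le0\quad\text{and}\quad\|u-a\|\le D .$$

Given a node $(i,u,g)$ and a vector $h$, define

$$v=\begin{cases}a,& i=0,\\ u-\frac2i(i\tau g+u-a),& i\ge1,\end{cases}\qquad u^+=a+\frac{i(u-a)-2(i+1)\tau h}{i+2}. \tag{6}$$

> **ADVANCE$(i,u,g)$.** If $i\ge\ell$, return $(i+1,u,\mathrm{VOTE}(u,m))$. Otherwise proceed as follows.
>
> **A1.** Take one reading $h$ at $v$ and compute $u^+$ by (6).
>
> **A2.** Run VOTE$(u^+,m)$. If a reading $r$ taken while $c=0$ satisfies $\|r-h\|>\Lambda\|u^+-v\|$, abandon the vote and go back to A1. If the vote returns $g^+$, return $(i+1,u^+,g^+)$.

> **SEARCH$(a,D,\Lambda,\ell,m,B)$.** Start with a stack containing only the root. Repeatedly apply ADVANCE to the top node $(i,u,g)$, obtaining $(i+1,u^+,g^+)$.
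>
> Accept the new node if $i<\ell$ and it is admissible, or if $i\ge\ell$ and $g^+=g$. Push an accepted node onto the stack. If the new node is rejected, discard it and also remove the top node, unless that is the root.
>
> Stop after $B$ readings, interrupting an unfinished call if necessary. Return the point of the top node.

> **Algorithm 1: A fault-tolerant Fletcher–Reeves projection method.**
>
> **Step 0.** Choose $x_0\in E$, $\mu,\sigma,\lambda,\alpha_0>0$ and $\rho\in(0,1)$. Set $m_0=2$ and $k=0$.
>
> **Step 1.** Set $F_k=\mathrm{CONFIRM}(x_k)$ and compute $d_k$ by (2). Set $z_k=x_k+\alpha_kd_k$ and $H_k=\mathrm{CONFIRM}(z_k)-\lambda(z_k-P_E(z_k))$.
>
> **Step 2.** If (3) holds, compute $x_{k+1}$ by (4) and set $\alpha_{k+1}=\alpha_k$. Otherwise set $x_{k+1}=x_k$ and $\alpha_{k+1}=\rho\alpha_k$.
>
> **Step 3.** Let $N_k$ be the number of evaluations made so far, and let $t_k=N_k/(6m_k)$. Compute
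> $$u_k=\mathrm{SEARCH}(x_k,1,m_k,N_k,m_k,m_k^2N_k),\qquad g_k=\mathrm{CONFIRM}(u_k).$$
>
> **Step 4.** If $Q_{x_k}(t_k,u_k,g_k)\le0$, report $y_k=P_E(u_k)$ and set $m_{k+1}=m_k$. Otherwise report $y_k=x_k$ and set $m_{k+1}=m_k+1$.
>
> **Step 5.** Increase $k$ by one and return to Step 1.

We write $y(N)\in E$ for the latest point reported within the first $N$ evaluations, with $y(N)=x_0$ before the first report. Each evaluation is accompanied by $O(n)$ arithmetic operations and $O(1)$ projections.

**Remark 1.** *Consider MFRM with $n=1$ and $E=\mathbb R$, so that $d_k=-F_k$, and let $\gamma$ be its first trial step. Suppose that the replies at $x_k$ and at the first trial point both equal $1/(\sigma\gamma)$. Then (3) holds and $x_{k+1}=x_k-1/\sigma$. Repeating this at arbitrarily sparse times prevents convergence.*

*Confirming every value repairs this defect, but each confirmation at least doubles the evaluation count. Hence $N$ evaluations buy only $O(\log N)$ iterations. In Algorithm 1, Steps 1 and 2 secure convergence without Lipschitz continuity, while the rate comes from Step 3.*

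## 3. Convergence Analysis

We give each reading a *score*, which is $+1$ if it is exact and $-1$ if it is corrupted. Five lemmas prepare the main theorem.

**Lemma 2.** *The votes have the following properties.*

1. *At every moment, the readings of a vote split into pairs, each of total score at most zero, and $c$ further readings equal to $b$.*
2. *Under $(C_4)$, every call CONFIRM$(u)$ terminates, and all but finitely many calls return $T(u)$.*
3. *Let $0\le\theta<1/2$ and $N^*\ge1$, and suppose $C(N)\le\theta N$ for all $N\ge N^*$. A call of CONFIRM that starts after $N\ge N^*$ evaluations ends after at most $3N/(1-2\theta)$ evaluations in total.*

**Proof.** Pair each reading that decreases $c$ with an earlier unpaired reading, which equals $b$. These two readings are different and were taken at the same point, so at least one is corrupted. This proves the first statement.

Consider a call of CONFIRM that starts after $N$ evaluations, at a moment when the total count is $N'$. Its readings have total score at least $N'-N-2C(N')$ and at most $c\le N+1$. Thus

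$$N'-2C(N')\le2N+1 .$$

This gives termination under $(C_4)$, and also the third statement.

Suppose that the call ends with $p$ pairs and returns a wrong value. Then $N'=2N+1+2p$ and $C(N')\ge p+N+1$, so $N'-2C(N')<0$. By $(C_4)$, this happens only finitely often. $\square$

The next lemma is the standard projection argument of [1,3].

**Lemma 3.** *Under $(C_1)$, $(C_2)$ and $(C_4)$, the sequence $\{x_k\}$ converges to a point $\bar x\in E'$.*

**Proof.** By Lemma 2, we may discard finitely many iterations and assume that $F_k=F(x_k)$ and $H_k=F(z_k)$. The numerator in (2) is orthogonal to $F_k$ and has norm at most $\|F_k\|^2\|w_{k-1}\|$. Hence

$$\langle F_k,d_k\rangle=-\|F_k\|^2,\qquad \|F_k\|\le\|d_k\|\le(1+1/\mu)\|F_k\|. \tag{7}$$

Let $x^*\in E'$. Monotonicity gives $\langle H_k,x_k-x^*\rangle\ge\langle H_k,x_k-z_k\rangle$. If (3) holds, then $\zeta_k\|H_k\|\ge\sigma\alpha_k^2\|d_k\|^2$, and Lemma 1 yields

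$$\begin{aligned}\|x_{k+1}-x^*\|^2&\le\|x_k-x^*\|^2-2\zeta_k\langle H_k,x_k-x^*\rangle+\zeta_k^2\|H_k\|^2\\&\le\|x_k-x^*\|^2-\sigma^2\alpha_k^4\|d_k\|^4 .\end{aligned} \tag{8}$$

Otherwise $x_{k+1}=x_k$. So $\|x_k-x^*\|$ is nonincreasing, and the sequences $\{x_k\}$, $\{d_k\}$, $\{z_k\}$ and $\{H_k\}$ are bounded.

If (3) fails only finitely often, then $\alpha_k$ is eventually constant, and (7) and (8) give $F_k\to0$. If it fails infinitely often, then $\alpha_k\to0$, and at each failure

$$\|F_k\|^2=\langle H_k-F_k,d_k\rangle-\langle H_k,d_k\rangle\le\|H_k-F_k\|\|d_k\|+\sigma\alpha_k\|H_k\|\|d_k\|^2 .$$

The right side tends to zero because $F$ is uniformly continuous on bounded sets.

In both cases, $\{x_k\}$ has a cluster point $\bar x\in E'$. Since $\|x_k-\bar x\|$ is nonincreasing, $x_k\to\bar x$. $\square$

We next show what the test $Q_a\le0$ guarantees when the claimed value is right.

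**Lemma 4.** *Assume $(C_1)$ and $(C_2)$. Let $a\in E$, $\operatorname{dist}(a,E')\le R$, $t>0$ and $Q_a(t,u,T(u))\le0$. Then*

$$\|P_E(u)-a\|\le\|u-a\|\le\sqrt2R,\qquad \|T(u)\|\le\frac{2R}{t}. \tag{9}$$

*If $F$ is $L$-Lipschitz on $\mathbb B(a,\sqrt2R)$, then also*

$$\|F(P_E(u))\|\le\frac{2R}{t}+\frac{(L+\lambda)R}{\sqrt{2\lambda t}}. \tag{10}$$

**Proof.** Put $g=T(u)$ and choose $x^*\in E'$ with $\|a-x^*\|\le R$. Expanding the squares gives

$$\|a-tg-x^*\|^2=\|a-x^*\|^2-2t\langle g,u-x^*\rangle+\|tg+u-a\|^2-\|u-a\|^2 .$$

By (5) and the hypothesis,

$$\|a-tg-x^*\|^2+2\lambda t\|u-P_E(u)\|^2+\tfrac12\|u-a\|^2\le R^2 .$$

Each term on the left is therefore at most $R^2$. The first and third terms give (9), since $t\|g\|\le\|a-x^*\|+\|a-tg-x^*\|$ and $P_E(a)=a$. The second gives (10), since

$$\|F(P_E(u))\|\le\|T(u)\|+(L+\lambda)\|u-P_E(u)\| .\qquad\square$$

The following lemma is purely algebraic. In it, $g$, $h$ and $g^+$ need not be values of $T$.

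**Lemma 5.** *Let $(i,u,g)$ be the root or an admissible node with $i\ge1$. Define $v$ and $u^+$ by (6), and suppose that*

$$\|g^+-h\|\le\Lambda\|u^+-v\|. \tag{11}$$

*If $i\ge1$, suppose also that $\langle g^+-g,u^+-u\rangle\ge0$. Then $Q_a((i+1)\tau,u^+,g^+)\le0$.*

**Proof.** Translate the points so that $a=0$. For the root, $v=0$ and $u^+=-\tau h$, so

$$\|\tau g^++u^+\|=\tau\|g^+-h\|\le\|u^+\|/6,$$

which suffices.

For $i\ge1$, put

$$\eta=\frac2i,\qquad e=i\tau g+u,\qquad f=(i+1)\tau h+u^+,\qquad e^+=(i+1)\tau g^++u^+ .$$

Then (6) reads $v=u-\eta e$ and $u^+=u-\eta f$. By (11),

$$\|e^+-f\|\le(i+1)\tau\Lambda\eta\|e-f\|\le\tfrac23\|e-f\| .$$

The additional hypothesis gives $\langle g^+-g,f\rangle\le0$. Since $\tau g=\frac\eta2(e-u)$, we have

$$e^+-e=(i+1)\tau(g^+-g)+\tfrac\eta2(e-u)-\eta f .$$

Consequently,

$$\begin{aligned}\|e^+\|^2-\|e\|^2&=2\langle e^+-e,f\rangle+\|e^+-f\|^2-\|e-f\|^2\\&\le\eta\langle e-u,f\rangle-2\eta\|f\|^2-\tfrac12\|e-f\|^2 .\end{aligned}$$

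Subtracting the identity $\frac12\|u^+\|^2-\frac12\|u\|^2=-\eta\langle u,f\rangle+\frac12\eta^2\|f\|^2$ gives

$$Q_a((i+1)\tau,u^+,g^+)-Q_a(i\tau,u,g)\le-\eta\|f\|^2-\tfrac12\|e-f-\eta f\|^2\le0 .$$

The conclusion follows because $Q_a(i\tau,u,g)\le0$. $\square$

**Lemma 6.** *Assume $(C_1)$ and $(C_2)$. Let $D\ge\sqrt2\operatorname{dist}(a,E')$, and let $T$ be $\Lambda$-Lipschitz on $\mathbb B(a,3D)$. Suppose that at most $C$ readings of SEARCH$(a,D,\Lambda,\ell,m,B)$ are corrupted, and that*

$$\Big(1-\frac1m\Big)B\ge2C+m(\ell+1). \tag{12}$$

*Then the returned point $u$ satisfies $Q_a(\ell\tau,u,T(u))\le0$.*

**Proof.** Give a node $(i,u,g)$ with $i\ge1$ the *sign* $+1$ if $g=T(u)$, and $-1$ otherwise. The root has sign $0$. By construction, the nodes of level at most $\ell$ on the stack are admissible, and those of level at least $\ell$ all carry the same pair $(u,g)$. Let $S$ be the sum of the signs of all nodes returned by ADVANCE.

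*Abandoned votes.* Suppose that a reading $r$ causes a return from A2 to A1. We claim that $h$ or $r$ is corrupted. Admissibility and (6) give $\|v-a\|\le(1+\sqrt2)D\le3D$. If $h$ is exact, comparison with a solution in $\mathbb B(a,D)$ gives $\|h\|\le4\Lambda D$, and so

$$\|u^+-a\|\le D+2\tau\|h\|\le3D .$$

If $r$ were also exact, we would have $\|r-h\|\le\Lambda\|u^+-v\|$, which is false. This proves the claim.

*A lower bound for $S$.* A vote is abandoned only when $c=0$. By the claim and Lemma 2, the readings of a completed call of ADVANCE therefore consist of pairs of score at most zero, $m$ readings equal to $g^+$, and at most one further reading $h$. Their total score is at most $ms+1$, where $s$ is the sign of the returned node. In the same way, an interrupted call has score at most $m$.

At most $B/m$ calls are completed, and all $B$ readings together have score at least $B-2C$. Hence

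$$mS\ge B-\frac Bm-2C-m. \tag{13}$$

*Rejections.* Suppose that a new node of sign $s^+$ is rejected while the top node has sign $s$ and level $i$. We claim that $s+s^+\le0$. There are three cases.

- If $i\ge\ell$, the two nodes claim different values at the same point, so one has sign $-1$.
- If $i<\ell$ and $Q_a((i+1)\tau,u^+,g^+)\le0$, then $\|u^+-a\|>D$. Lemma 4 shows that $s^+=-1$.
- If $i<\ell$ and $Q_a((i+1)\tau,u^+,g^+)>0$, note that (11) holds, because $g^+$ became the candidate $b$ when $c=0$. Lemma 5 gives $i\ge1$ and $\langle g^+-g,u^+-u\rangle<0$. Since $T$ is monotone, one of the two nodes has sign $-1$.

*Conclusion.* Let $\Phi$ be the sum of the signs on the stack. An acceptance changes $\Phi$ by $s^+$, and a rejection changes it by $-s\ge s^+$. At the end, (12) and (13) give $\Phi\ge S\ge\ell$.

The nodes of level below $\ell$ contribute at most $\ell-1$. So the stack contains nodes of level at least $\ell$, and their common sign is $+1$. The top node thus carries the point of an admissible node of level $\ell$ whose claimed value is right. $\square$

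**Theorem 1.** *Suppose that $(C_1)$ and $(C_2)$ hold, and let $y(N)$ be generated by Algorithm 1.*

*(a) Under $(C_4)$, $y(N)$ converges to a solution $\bar x$ of (1). In particular, $\|F(y(N))\|\to0$.*

*(b) Under $(C_3)$ and $(C_5)$,*

$$\lim_{N\to\infty}\sqrt N\,\|F(y(N))\|=0 .$$

*If, in addition, $\bar x$ is an interior point of $E$, as it is when $E=\mathbb R^n$, then $N\|F(y(N))\|\to0$.*

**Proof.** By Lemma 2, every iteration terminates, and $g_k=T(u_k)$ for large $k$. Let $\bar x$ be the limit in Lemma 3 and put $R_k=\|x_k-\bar x\|$, so that $R_k\to0$. For large $k$, either $y_k=x_k$, or Lemma 4 gives $\|y_k-x_k\|\le\sqrt2R_k$. This proves (a).

For (b), choose $\theta\in[0,1/2)$ with $C(N)\le\theta N$ for large $N$. Let $L$ be a Lipschitz constant of $F$ on $\mathbb B(\bar x,4)$, and put

$$m^*=\max\Big\{L+\lambda,\ \frac6{1-2\theta}\Big\}.$$

Let $k$ be large, so that in particular $\sqrt2R_k\le1$, and suppose that $m=m_k\ge m^*$. Then $T$ is $m$-Lipschitz on $\mathbb B(x_k,3)$. The search in Step 3 has $\ell=N_k$ and $B=m^2N_k$, and it meets at most $C=\theta(m^2+1)N_k$ corruptions. Since $(1-2\theta)m^2\ge6m\ge5m+1$, we obtain

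$$\Big(1-\frac3m\Big)B\ge2C+m(\ell+1). \tag{14}$$

This implies (12). By Lemma 6, the test in Step 4 succeeds.

It follows that $\{m_k\}$ is bounded, and hence eventually equal to a constant $\bar m$. Every failure increases $m_k$, so the test succeeds for all large $k$. With $t_k=N_k/(6\bar m)$, (10) gives

$$\|F(y_k)\|\le R_k\left(\frac{12\bar m}{N_k}+(L+\lambda)\sqrt{\frac{3\bar m}{\lambda N_k}}\right)=o(N_k^{-1/2}).$$

By (9), $u_k\to\bar x$. If $\bar x$ is interior to $E$, then $y_k=u_k$ for large $k$, and

$$\|F(y_k)\|=\|T(u_k)\|\le\frac{12\bar mR_k}{N_k}=o(N_k^{-1}).$$

Finally, put $\kappa=3/(1-2\theta)$. Between the moment at which $N_k$ is recorded and the report of $y_{k+1}$, there are two searches and four confirmations. By Lemma 2, for large $k$, the point $y_k$ is the latest report only while

$$N\le\kappa^4(\bar m^2+1)^2N_k .$$

Both estimates therefore hold with $N$ in place of $N_k$. $\square$

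**Remark 2.** *Part (a) uses monotonicity only through the inequality $\langle F(x),x-x^*\rangle\ge0$ for $x^*\in E'$, so it also holds for pseudomonotone mappings. If each evaluation is corrupted independently with a fixed probability below $1/2$, then $(C_5)$ holds almost surely by the strong law of large numbers, whatever the corrupted values are.*

## 4. Evaluation Counts, Sharpness and Storage

Theorem 1 is asymptotic, and the constants in its proof are large. When the problem constants are known, a single search gives an explicit bound that does not depend on $n$.

**Theorem 2.** *Assume $(C_1)$ and $(C_2)$. Let $x_0\in E$ and $\operatorname{dist}(x_0,E')\le R$, let $F$ be $L$-Lipschitz on $\mathbb B(x_0,5R)$, and let $0<\varepsilon\le LR$. Suppose that at most $C$ evaluations are corrupted, and that $L$, $R$ and $C$ are known. Put $\ell=\lceil64(LR/\varepsilon)^2\rceil$, or $\ell=\lceil24LR/\varepsilon\rceil$ if $E=\mathbb R^n$. Then one call of SEARCH, followed by a projection, finds $y\in E$ with $\|F(y)\|\le\varepsilon$ using at most*

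$$2C+3\sqrt{C(\ell+1)}+4\ell+5$$

*evaluations.*

**Proof.** Take $\lambda=L$, $a=x_0$, $D=\sqrt2R$, $\Lambda=2L$ and

$$m=2+\left\lfloor\sqrt{\frac{2C}{\ell+1}}\right\rfloor,\qquad B=\left\lceil\frac m{m-1}\big(2C+m(\ell+1)\big)\right\rceil .$$

Lemma 6 applies. Let $u$ be the returned point and $y=P_E(u)$. With $t=\ell/(12L)$, (10) gives

$$\|F(y)\|\le\frac{24LR}\ell+\frac{\sqrt{24}\,LR}{\sqrt\ell}.$$

For the first choice of $\ell$, this is at most $(3+\sqrt{24})\varepsilon/8<\varepsilon$. If $E=\mathbb R^n$, then (9) gives $\|F(y)\|\le24LR/\ell\le\varepsilon$ for the second choice.

Since $m-1\ge\sqrt{2C/(\ell+1)}$ and $m^2/(m-1)\le m+2$,

$$B\le1+2C+\frac{2C}{m-1}+(m+2)(\ell+1)\le2C+2\sqrt{2C(\ell+1)}+4\ell+5 .\qquad\square$$

### 4.1. Sharpness

The next theorem shows that $(C_4)$ cannot be replaced by any fixed lead. In particular, the strict inequality in $(C_5)$ is needed.

**Theorem 3.** *Let $p$ and $q$ be distinct points of $E$.*

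*(a) Fix an integer $s\ge0$. No deterministic method achieves $F(y(N))\to0$ for all Lipschitz monotone $F$ satisfying $(C_1)$ and all replies with $N-2C(N)\ge s$ for large $N$.*

*(b) Suppose that $p,q\in\mathbb B(x_0,R)$ and $\|p-q\|>2\varepsilon/L$, and let $C\ge0$ be an integer. Every deterministic method that guarantees residual $\varepsilon$ under the hypotheses of Theorem 2 needs at least $2C+1$ evaluations in the worst case.*

**Proof.** (a) Put $e=q-p$ and $\varphi(x)=\langle x-p,e\rangle/\|e\|^2$. Start with the interval $I=(0,1)$. For each of the first $s+1$ evaluation points $u$, replace $I$ by a nonempty open subinterval that avoids $\varphi(u)$. Reply $-e$ if $\varphi(u)$ lies to the left of $I$, and $e$ otherwise.

For the final interval $I$, choose continuous piecewise linear functions $\psi_1,\psi_2$ that equal $-1$ to its left, equal $1$ to its right, increase strictly on it and have different zeros. The mappings $G_j(x)=\psi_j(\varphi(x))e$ are monotone and Lipschitz, and each has a zero on the segment $[p,q]\subseteq E$. Both agree with all replies so far.

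From now on, reply alternately with the values of $G_1$ and $G_2$. For either choice $F=G_j$, we have $N-2C(N)\ge s$ for all $N>s$, and the reported points are the same. Since $|\psi_1|+|\psi_2|$ is bounded away from zero, the two residuals cannot both tend to zero.

(b) Suppose that $2C$ evaluations always suffice. Reply alternately with $L(u-p)$ and $L(u-q)$. For each of these two mappings, at most $C$ of the first $2C$ replies are corrupted. The output must then lie within $\varepsilon/L$ of both $p$ and $q$, which is impossible. $\square$

When $E=\mathbb R^n$ and $n$ is sufficiently large, deterministic methods need $\Omega(LR/\varepsilon)$ evaluations even with exact data [7]. In that case, Theorems 2 and 3 show that the optimal count is $\Theta(C+LR/\varepsilon)$ for small $\varepsilon/(LR)$.

### 4.2. Reducing the Storage

SEARCH may store about $\ell$ distinct points, whereas low storage is a main reason for using conjugate gradient methods. We compress the stack by randomizing the bucket merging of Datar et al. [22]. The replies may depend on all earlier random choices, but not on future ones.

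Fix an integer $K\ge1$. Above the root, the stack now consists of *cells*. Each cell holds a node, a positive integer weight and a rank. The *compressed search* changes SEARCH as follows.

- The top node is the node of the top cell, or the root if there is no cell.
- An accepted node is pushed as a cell of weight $1$ and rank $0$.
- A rejection lowers the weight of the top cell, if there is one, by one. A cell of weight zero is removed.
- Whenever $K+2$ cells have the same rank $j$, the lowest two are replaced by a new cell of rank $j+1$. Its weight is the sum of their weights. Its node is one of their two nodes, drawn with probabilities proportional to the weights.

Ranks never increase from bottom to top, so merged cells are adjacent. A cell of rank $j$ is built from exactly $2^j$ pushes, and its weight is at most $2^j$. After $N\ge1$ readings there are thus at most $(K+2)(1+\log_2N)$ cells.

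**Lemma 7.** *Let $0<\delta\le1$ and $K\ge4m^2/\delta$. Outside an event of probability at most $\delta$, Lemma 6 holds for the compressed search, with (14) in place of (12).*

**Proof.** Put $M=B/m$, which bounds the number of pushes. Creating a cell of rank $j\ge1$ requires at least $(K+2)2^{j-1}$ pushes, so

$$2^j\le2M/K. \tag{15}$$

Each stored node was obtained from the node below it by a chain of accepted calls of ADVANCE. Hence levels increase along the stack. Moreover, all stored nodes of level at least $\ell$ carry the pair $(u,g)$ of a single admissible node of level $\ell$.

*The effect of merging.* Let $\Phi$ be the sum of weight times sign over all cells. Inequality (13) and the analysis of rejections are unchanged. Thus $\Phi\ge S+Z$, where $Z$ is the total change of $\Phi$ caused by merges.

A merge of weights $\omega_1,\omega_2$ into rank $j$ has conditional mean change zero and conditional variance at most $4\omega_1\omega_2\le4^j$. At most $M/2^j$ cells of rank $j$ are ever created. By (15) and the orthogonality of martingale increments,

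$$\mathbb E Z^2\le\sum_{j\ge1:\ 2^j\le2M/K}M2^j\le\frac{4M^2}K .$$

Chebyshev's inequality gives $|Z|\le M/m$ outside an event of probability at most $\delta$. In that case, (13) and (14) yield

$$\Phi\ge\ell+\frac Mm\ge\ell+\frac{4M}K. \tag{16}$$

*The weight below level $\ell$.* For the analysis, attach to each cell an interval of integers containing the level of its node. When a node of level $i+1$ is pushed, first cut all integers greater than $i$ from the interval of the top cell, if there is one. Then give the new cell the interval $\{i+1\}$. A merge takes the union of two intervals. From bottom to top, the intervals are consecutive and start at $1$.

Let the *loss* of a cell be the number of integers cut from it and from the cells out of which it was built. For a cell of rank $j$, the length of its interval plus its loss equals $2^j$, and so bounds its weight. A cell is cut at most once, only if $j\ge1$, and by fewer than $2^j$ integers.

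We claim that the total loss in the final stack is at most $2M/K$. Call a cut cell *surviving* if its pushes belong to a cell of the final stack. For such a cell $X$ of rank $j$, let $W(X)$ consist of the $K2^{j-1}$ pushes in the $K$ cells of rank $j-1$ that lay above $X$ when it was created. When $X$ is cut it is on top, so these pushes have left the stack for good.

Let $Y$ be a surviving cell that is cut later than $X$. If $Y$ already existed when $X$ was cut, it lay below $X$. It could then reach the top only after the pushes of $X$ had been removed, contradicting the survival of $X$. So $Y$ was created after the cut of $X$, and $W(Y)$ is disjoint from $W(X)$. Summing over the surviving cut cells gives $\sum_XK2^{\operatorname{rank}(X)-1}\le M$, which proves the claim.

The cells with nodes of level below $\ell$ form the bottom part of the stack. By (15), their intervals have total length at most $\ell-1+2M/K$. Their total weight is therefore at most $\ell-1+4M/K$. By (16), there are nodes of level at least $\ell$, and their common sign is $+1$. The conclusion follows as in Lemma 6. $\square$

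**Theorem 4.** *Use the compressed search with $K=4m_k^2(k+1)^2$ in Step 3 of Algorithm 1. Then the method stores $O(\log^5N)$ vectors during its first $N\ge2$ evaluations. Theorem 1(a) remains true, and Theorem 1(b) holds almost surely on the event that its assumptions are satisfied.*

**Proof.** Each confirmation at least doubles the evaluation count, so $k=O(\log N)$. Since $m_k\le k+2$, we have $K=O(\log^4N)$, which gives the storage bound.

The proof of Theorem 1(a) uses only the fact that the search terminates. For part (b), the exceptional event of Lemma 7 has probability at most $(k+1)^{-2}$ in iteration $k$. By the Borel–Cantelli lemma, almost surely only finitely many of these events occur. The proof of Theorem 1(b) established (14), so it applies with Lemma 7 in place of Lemma 6. $\square$

## 5. Conclusions

We have extended the convergence theorem of [3] to arbitrarily corrupted function values by adding voting and a backtracking search to the method. For solvable continuous monotone equations, the reported points converge whenever the lead of the exact evaluations tends to infinity, and no fixed lead suffices for a deterministic method. For locally Lipschitz mappings and corruptions of upper density below $1/2$, the residual is $o(N^{-1/2})$, and $o(N^{-1})$ without constraints. Randomization reduces the storage to polylogarithmically many vectors.

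The results are theoretical, and no numerical experiments are reported. We have not treated additional small errors in the uncorrupted values, and we do not know whether the term $\sqrt{C\ell}$ in Theorem 2 is necessary.
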